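# Subexponential stability of stochastic gradient descent for analytic learning problems and normalized neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For general non-convex losses, stability bounds for stochastic gradient descent (SGD) grow exponentially in the sum $\tau$ of the learning rates. We prove that the growth is subexponential on average for analytic learning problems. These have a bounded analytic loss, and each class of their data is, for example, an analytic image of a sphere. We require learning rates that are polynomially small in the sample size $n$ after a burn-in period. Replacing one example by another of the same class then moves the output by at most $n^{-1/2}\exp(\tilde O(\tau^{3/4}))$ in expected truncated distance, plus a burn-in term. The bound needs no curvature condition and does not depend on any dimension. For learning rates $c/t$, a fixed batch size and $T$ iterations, it gives stability and an expected generalization gap of $T^{o(1)}/\sqrt n$ for every $c$. It also gives width-independent angular stability for normalized networks with analytic activations. The exponent $3/4$ is optimal: over analytic problems, gradient descent with small steps can first overfit at $\tau=(\ln n)^{4/3}$, up to powers of $\ln\ln n$.

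*Keywords:* Generalization, Stability, Stochastic gradient descent, Non-convex optimization, Volume growth

## 1. Introduction

A learning algorithm generalizes if its output barely changes when one training example is replaced (Bousquet and Elisseeff, 2002). Hardt et al. (2016) applied this principle to SGD. For a non-convex $\beta$-smooth loss, a step of size $\lambda_t$ can multiply the distance between two runs by $1+\beta\lambda_t$. The analysis therefore pays a factor $e^{\beta\tau}$, where $\tau=\sum_t\lambda_t$. Even for $\lambda_t=c/t$, the resulting bound $T^{c\beta/(c\beta+1)}/n$ is vacuous after polynomially many iterations. It need not cover the time required to leave a single saddle point.

Lemire Paquin et al. (2023) proposed that the stability of a network should reflect how far its normalized weights travel. They measure this through gradient norms along the trajectory. In their bound for smooth networks, this quantity multiplies the expansion factor $(T/t_0)^{c\beta}$, and the factor itself remains. This suggests a question: *does a short trajectory limit the expansion itself?*

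For a worst-case training set it does not, since a trajectory can rest near a saddle point while perturbations grow exponentially. We show that on average it does, if the problem is analytic in the sense of Definition 3.4. When the path has length at most $P$, the exponent $\tau$ is replaced by $\sqrt{P\tau}$, up to logarithms. A bounded loss forces $P=O(\sqrt\tau)$, so the improvement is automatic.

The proof moves all the examples at once along a curve of equally likely training sets. It then bounds the length of the curve traced by the output. A saddle point can stretch a small part of that curve enormously, but this alone adds little length. A long curve requires many successive stretchings. We show that each one costs either time or distance travelled.

The paper makes three contributions, all for analytic problems with small learning rates.

1) A dimension-free bound $n^{-1/2}\exp(\tilde O(\sqrt{P\tau}))$ on stability under replacement within a class, and hence the bound $n^{-1/2}\exp(\tilde O(\tau^{3/4}))$ (Theorems 4.1 and 4.2).
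2) Angular stability $T^{o(1)}/\sqrt n$ for normalized networks with analytic activations, at every width and for every schedule $c/t$ (Theorem 5.1).
3) A problem on which gradient descent overfits at $\tau=O((\ln n)^{4/3}(\ln\ln n)^{2/3})$, which shows that the exponent $3/4$ is optimal (Theorem 6.1).

## 2. Related work

The exponential factor has been reduced under several assumptions on the landscape. Kuzborskij and Lampert (2018) use the risk and curvature at initialization. Richards and Rabbat (2021) use the most negative eigenvalue of the Hessian. Charles and Papailiopoulos (2018) use the Polyak–Łojasiewicz condition. Other results add noise to the updates (Mou et al., 2018; Zhu et al., 2023).

For homogeneous networks, Ma et al. (2026) allow slowly decaying learning rates. They arrange an effective rate of order $1/t$ on the sphere and obtain a bound $T^{m/(m+1)}/n$ with a constant $m>0$. Zhang et al. (2022) prove lower bounds on uniform stability that are polynomial in $T$. Our bounds hold on average, and they trade assumptions on curvature for regularity of the loss and the data. To our knowledge they are the first subexponential bounds for plain SGD that allow negative curvature of constant order with no further condition on the landscape.

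The main tool comes from smooth dynamics. Yomdin (1987) bounded the volume growth of iterated maps by polynomial approximation and repeated subdivision. Rates for analytic maps were obtained by Yomdin (1991), Burguet et al. (2015) and Binyamini and Novikov (2019). Our Lemma A.2 is an elementary case of this technique. The additional step is to apply it to the Taylor coefficients *in time* of the trajectory. These are small on slow arcs because the Hessian is symmetric.

Rotating a sample into an independent copy is the method of Maurey and Pisier (Pisier, 1986). Kane (2011) combined it with root counting to bound the Gaussian noise sensitivity of polynomial threshold functions. Our lower bound stores information about the sample in exponentially many coordinates, as do known constructions in convex learning (Amir et al., 2021).

## 3. Preliminaries

Let $l(w,z)$ be a loss, with $w\in\mathbb R^p$. The data distribution is a mixture $\mathcal D=\sum_{k=1}^q\pi_k\mathcal D_k$, whose components we call classes. The training set is $S=(z_1,\dots,z_n)\sim\mathcal D^n$. We write $L_{\mathcal D}$, $L_S$ and $L_{B_t}$ for the mean loss under $\mathcal D$, on $S$ and on a batch $B_t$. Norms are Euclidean, Frobenius or Hermitian, as appropriate.

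SGD starts from a point $w_0$ independent of the data and performs
$$w_{t+1}=w_t-\lambda_t\nabla L_{B_t}(w_t),\qquad 0\le t<T.$$
The learning rates are deterministic. Each batch consists of $B$ indices drawn uniformly with replacement. We also allow gradient descent, where each batch is all of $S$ and $B=n$.

**Definition 3.1.** Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent example from the same class. The on-average stability of SGD is
$$\epsilon_T=\frac1n\sum_{i=1}^n\mathbb E\min\{1,\|w_T(S)-w_T(S^{(i)})\|\},$$
where both runs use the same initial point and batch indices.

For $q=1$ this is a truncated form of the on-average model stability of Lei and Ying (2020). Replacement within a class is enough for generalization.

**Lemma 3.2.** *Suppose the output lies in a set $\Omega$. Let $h$ satisfy $|h|\le L$ and $|h(w,z)-h(w',z)|\le L\min\{1,\|w-w'\|\}$ on $\Omega$. Then*
$$\Big|\mathbb E\Big[\mathbb E_{z\sim\mathcal D}h(w_T,z)-\frac1n\sum_ih(w_T,z_i)\Big]\Big|\le L\big(\epsilon_T+\sqrt{q/n}\big).$$

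*Proof:* Replacing $\pi$ by the empirical class frequencies $\hat\pi$ costs at most $L\,\mathbb E\|\pi-\hat\pi\|_1\le L\sqrt{q/n}$. What remains is the average over $i$ of $\mathbb E[h(w_T(S),z_i')-h(w_T(S),z_i)]$, where $z_i'$ is the replacement for $z_i$. Exchanging $z_i$ and $z_i'$ in the second term bounds this by $L\epsilon_T$ in absolute value. ∎

**Definition 3.3.** A *connecting curve* for a distribution is a random curve $(z(\theta))_{\theta\in\mathbb R}$ with two properties. First, $z(0)$ and $z(1)$ are independent draws from the distribution. Second, the law of the curve is invariant under shifts of $\theta$ and under $\theta\mapsto-\theta$.

The uniform distribution on a unit sphere in $\mathbb R^m$, $m\ge2$, has such a curve. Draw independent points $\xi,\xi'$, write $\xi'=\xi\cos\phi+e\sin\phi$ with $e\perp\xi$ a unit vector and $\phi\in[0,\pi]$, and set
$$\xi(\theta)=\xi\cos(\theta\phi)+e\sin(\theta\phi).\tag{1}$$
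The pair $(\xi,e)$ is a uniform orthonormal pair independent of $\phi$, which gives both invariances. Images and products of connecting curves are again connecting curves.

For $\Omega\subset\mathbb R^p$, let
$$\mathcal U(\rho)=\{(w,\theta)\in\mathbb C^p\times\mathbb C:\ \operatorname{dist}(w,\Omega)<\rho,\ |\operatorname{Im}\theta|<\rho\}.$$

**Definition 3.4.** Let $M\ge1$ and $0<\rho\le1$. The problem is *$(M,\rho)$-analytic on $\Omega$* if every class has a connecting curve for which, almost surely, $l(w,z(\theta))$ is the restriction to real points of a holomorphic function bounded by $M$ on $\mathcal U(\rho)$. We say that SGD *stays in $\Omega$* if all its iterates lie in $\Omega$, for all training sets and batches.

In real terms, the $k$-th derivatives must have operator norm at most $C^{k+1}k!$ for some constant $C$. Nothing is assumed about the sign of the Hessian or about critical points. By Cauchy's estimate, Lemma 3.2 applies to the training loss itself, with $L$ depending only on $M$ and $\rho$.

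The proofs for Sections 4, 5 and 6 are in Appendices A, B and C respectively.

## 4. General case: stability from the length of the path

Fix a burn-in period $t_0\le T$. Our data-dependent quantity is
$$\Lambda=\sum_{t=t_0}^{T-1}\lambda_t\|\nabla L_S(w_t)\|.$$
It is the length of the path, without the fluctuations due to batch sampling.

**Theorem 4.1.** *Assume that the problem is $(M,\rho)$-analytic on $\Omega$ and that SGD stays in $\Omega$. Let $a>0$ and $\tau\ge3$. Assume that $\lambda_t\le n^{-a}$ for $t\ge t_0$ and that $\sum_{t=t_0}^{T-1}\lambda_t\le\tau$. Then, for every $P\ge1$,*
$$\epsilon_T\le\frac{\exp\big(C\sqrt{P\tau}\,\ln^2\tau\big)}{\sqrt n}+\Pr[\Lambda>P]+\frac{Bt_0}{n},\tag{2}$$
*where $C$ depends only on $M$, $\rho$ and $a$.*

If the path has bounded length, the bound remains useful until $\tau$ is nearly $\ln^2n$. No assumption on the path is needed to beat the exponential rate, because moving quickly decreases the loss.

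**Theorem 4.2.** *Under the same assumptions,*
$$\epsilon_T\le\frac{\exp\big(C\tau^{3/4}\ln^2\tau\big)}{\sqrt n}+\frac{Bt_0}{n}.\tag{3}$$

Taking $t_0=\min\{T,\lceil\sqrt n\rceil\}$, $a=1/4$ and $\tau=3+c\ln T$ gives the result for the classical schedule. The case $n<c^4$ is absorbed into the constant.

**Corollary 4.3.** *Assume that the problem is $(M,\rho)$-analytic on $\Omega$, that SGD stays in $\Omega$, and that $\lambda_t\le c/(t+1)$. Then, for $T\ge16$,*
$$\epsilon_T\le\frac{2B+\exp\big(C(\ln T)^{3/4}(\ln\ln T)^2\big)}{\sqrt n},$$
*where $C$ depends only on $M$, $\rho$ and $c$.*

For fixed $B$, $q$ and $c$, both the stability and the expected generalization gap are therefore at most $n^{-1/2+o(1)}$ after any polynomial number of epochs. The power of $T$ no longer depends on $c\beta$.

The bound extends to all times if training reaches a locally strongly convex region. The non-convex phase then acts as a burn-in period that may last many epochs.

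**Corollary 4.4.** *Assume that the problem is $(M,\rho)$-analytic on $\Omega$ and that gradient descent stays in $\Omega$. There is $G=G(M,\rho)$ for which the following holds whenever all $\lambda_t\le1/G$. Let $0<b\le\rho/4$ and $\mu>0$. Suppose that, with probability at least $1-\delta$, $w_{t_1}$ is within $b/2$ of a critical point $w^*$ of $L_S$, and $\nabla^2L_S\succeq\mu I$ on the ball of radius $b$ around $w^*$. Then*
$$\sup_{T\ge t_1}\epsilon_T\le\frac2b\Big(\epsilon_{t_1}+\frac G{\mu n}\Big)+\delta.$$

## 5. Normalized neural networks

Consider a network of depth $H$ with normalized layers $\tilde W_j=W_j/\|W_j\|$:
$$f(x)=\alpha\tilde W_H\,\sigma(\cdots\sigma(\alpha\tilde W_1x)).$$
Let $l^\alpha$ be its cross-entropy loss. This is the normalized loss of Lemire Paquin et al. (2023). They use it for evaluation, while here SGD is run on it, so training is scale invariant. The activation $\sigma$ is real-analytic with $\sigma(0)=0$. Examples are the integer powers $x^k$, tanh, GELU and SiLU.

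Assume that class $k$ has a fixed label and inputs $x=\Gamma_k(\xi)$, where $\xi$ is uniform on a unit sphere in $\mathbb R^m$, $m\ge2$. The map $\Gamma_k$ is real on real points, and it is holomorphic and bounded by $R$ on the complex $\rho_0$-neighbourhood of the sphere. For instance, $\Gamma_k(\xi)=\mu_k+A_k\xi$ gives a bounded analogue of a Gaussian mixture.

Define the angular stability $\epsilon_T^\angle$ as in Definition 3.1, with the truncated distance replaced by $\sum_j\|\tilde W_j-\tilde W_j'\|$.

**Theorem 5.1.** *In this setting, suppose every layer has initial norm at least $K>0$. Suppose the effective learning rates $\lambda_t/K^2$ satisfy the conditions of Theorem 4.1. Then $\epsilon_T^\angle/(2H)$ is bounded by the right side of (3), and by the right side of (2) with $\Lambda/K$ in place of $\Lambda$.*

*The constant $C$ depends only on $H,\alpha,\sigma,R,\rho_0,a$ and the number of labels. It does not depend on the widths, the input dimension or $m$. In particular, for $\lambda_t\le c/(t+1)$ with $c$, $K$ and $B$ fixed,*
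$$\epsilon_T^\angle\le T^{o(1)}/\sqrt n.$$

Scale invariance prevents the layer norms from decreasing (Arora et al., 2019), so no assumption on the trajectory is needed. Theorems 4.1 and 4.2 also cover unnormalized homogeneous networks with activation $x^k$, weight decay and sufficiently small steps (Remark B.1).

For many Frobenius-normalized networks, the generalization gap is already controlled by uniform convergence (Golowich et al., 2018). The new content of Theorem 5.1 is that the learned directions themselves are stable.

## 6. Lower bounds

By Theorem 4.2 and Lemma 3.2, gradient descent with small steps has a vanishing expected gap whenever
$$\tau\le c\,(\ln n)^{4/3}(\ln\ln n)^{-8/3},$$
for a small constant $c>0$ and fixed $M,\rho,a,q$. The power $4/3$ cannot be improved.

**Theorem 6.1.** *There are absolute constants $M$ and $A$ with the following property. For every large $n$, put*
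$$\tau=A(\ln n)^{4/3}(\ln\ln n)^{2/3}.$$
*There is a problem with one class, $(M,1)$-analytic on a convex set $\Omega$, on which gradient descent from $0$, with any sufficiently small constant learning rate $\lambda$ and $T=\lfloor\tau/\lambda\rfloor$, stays in $\Omega$ and satisfies*
$$\mathbb E\,[L_{\mathcal D}(w_T)-L_S(w_T)]\ge1/300.$$
*Consequently, $\epsilon_T$ is bounded below by a positive absolute constant.*

The theorem also shows that uniform convergence fails for analytic problems, so the generalization bounds of Section 4 do not follow from it. The construction has very large dimension and is not a neural network.

The factor $n^{-1/2}$ in the stability bounds is necessary as well.

**Proposition 6.2.** *There is a fixed analytic problem on $\Omega=\mathbb R$, with one class, for which gradient descent from $0$ has $\epsilon_T\ge c/\sqrt n$ whenever $\lambda_t\le1/2$ and $\sum_t\lambda_t\ge3\ln(8n)$. Here $c>0$ is absolute.*

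## 7. Conclusion

On analytic problems with small learning rates, the average sensitivity of SGD to one example is governed by the geometric mean of training time and path length. This removes the polynomial dependence on $T$ for every schedule $c/t$. It also locates the worst-case onset of overfitting at $\tau=(\ln n)^{4/3}$, up to iterated logarithms. By Theorem 6.1, guarantees for substantially longer training must use more structure.

Our proof does not cover ReLU activations, general discrete data, or replacements that change the class. Whether the onset of overfitting is the same for arbitrary data distributions remains open.

## Appendix A. Proofs for the general case

Constants $C$, and the meaning of "large $n$", depend only on $M,\rho,a$. Put $\varrho=\rho/2$. Cauchy's estimates on complex lines give $G=G(M,\rho)\ge1$ that bounds, on $\mathcal U(\varrho)$, the operator norms of the first three derivatives of $l(w,z(\theta))$ in $(w,\theta)$. We use the resulting Lipschitz bounds only along segments contained in $\mathcal U(\varrho)$.

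Condition on the classes of the examples, on $w_0$ and on the first $t_0$ batches. Call an index *frozen* if it occurs in these batches, and *free* otherwise. Give each example an independent connecting curve $z_i(\cdot)$. Let $S(\theta)$ consist of $z_i(\theta)$ for free $i$ and $z_i(0)$ for frozen $i$. Define
$$V(w,\theta)=-\nabla_wL_{S(\theta)}(w).$$

Place the iterate $w_t$ on $S(\theta)$ at time $\sum_{k=t_0}^{t-1}\lambda_k$ and interpolate linearly. This gives a path $w(u,\theta)$ for $0\le u\le\tau'$, where $\tau'\le\tau$. Its starting point $w(0)$ does not depend on $\theta$. For complex $\theta$, the same recursion defines the path while it remains in $\mathcal U(\varrho)$. For real $\theta$, the path is within $Gn^{-a}$ of $\Omega$, and differentiating the recursion gives
$$\|\partial_\theta w(u,\theta)\|\le e^{G\tau}.\tag{A.1}$$

**Lemma A.1.** *Let $n$ be large and $\tau\le\ln^2n$. Given the curves, the following holds with probability at least $1-\exp(-n^{a/3})$. For every complex $\theta$ with $\operatorname{dist}(\theta,[0,1])<\varrho/2$, and every $u$ up to which the path remains in $\mathcal U(\varrho/2)$,*
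$$\Big\|w(u,\theta)-w(0)-\int_0^uV(w(v,\theta),\theta)\,dv\Big\|\le\nu:=n^{-a/4}.\tag{A.2}$$

*Proof:* A Hilbert space martingale that starts at $0$ and has increments bounded by $b_t$ reaches norm $x$ with probability at most $2\exp(-x^2/(2\sum b_t^2))$ (Pinelis, 1994, Theorem 3.5).

Fix $\theta$. Apply this to the sums of $\lambda_t(\nabla L_{B_t}-\nabla L_{S(\theta)})(w_t)$, stopped on leaving $\mathcal U(\varrho)$. Here $\sum b_t^2\le4G^2\tau n^{-a}$. So the sums stay below $\nu/3$, except with probability $2\exp(-n^{a/2}/(72G^2\tau))$.

Take a union bound over a net of the parameter region with mesh $\exp(-\ln^3n)$. Let $\theta'$ be the net point nearest to $\theta$. While the path at $\theta$ is in $\mathcal U(\varrho/2)$, induction shows that the two paths are within $e^{G\tau}|\theta-\theta'|$ of each other. The path at $\theta'$ has therefore not been stopped, and the two sums differ by at most $\nu/3$. Interpolation adds at most $(2G+G^2\tau)n^{-a}\le\nu/3$. ∎

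For a compact interval $I$ with centre $c_I$, let $\hat I$ be the open complex disc with centre $c_I$ and radius $2|I|$.

**Lemma A.2.** *Let $F:\hat I\to\mathbb C^m$ be holomorphic with $\|F\|\le e^E$, where $E\ge1$. The set $\{\theta\in I:\|F(\theta)\|\le1\}$ is covered by $O(E^3)$ intervals $J\subset I$ such that $|J|\le|I|/100$ and, on $\hat J$,*
$$\|F\|\le3,\qquad\|F-F(c_J)\|\le1/10.$$
*The implied constant is absolute.*

*Proof:* Rescale so that $I=[-1,1]$. Let $Q$ be the Taylor polynomial of $F$ at $0$ of degree $k=\lceil2E\rceil+6$. For $|\theta|\le2$ we have $\|F-Q\|\le e^E2^{-k}\le1/40$.

On the real line, $\|Q\|^2$ is a real polynomial of degree at most $2k$. Hence $\{\theta\in I:\|Q\|\le2\}$ has at most $2k+1$ components. Those of positive length cover the required set.

On a component of half-length $h$, apply Markov's inequality for polynomials repeatedly to $\operatorname{Re}\langle Q,e\rangle$, for unit vectors $e$. This gives $\|Q^{(j)}\|\le2(k^2/h)^j$. Split the component into $320k^2$ equal intervals $J$. Each $\hat J$ has radius $h/(80k^2)$, so on it
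$$\|Q-Q(c_J)\|\le2(e^{1/80}-1)\le1/20.$$
Adding the approximation errors proves the claim. ∎

The next lemma uses the fact that $V$ is a gradient.

**Lemma A.3.** *Let $\theta$ be real, $r\le\varrho/200$ and $9Grs\le\ln2$. Let $\gamma$ be a real solution of $\gamma'=V(\gamma,\theta)$ on $[-s,s]$, with length at most $2r$ and $\operatorname{dist}(\gamma(0),\Omega)\le\varrho/20$. Then $\gamma$ extends holomorphically to $|\zeta|<s$, and $\|\gamma(\zeta)-\gamma(0)\|\le8r$ there.*

*Proof:* Suppose $\gamma$ extends to a rectangle $|\operatorname{Re}\zeta|<s$, $|\operatorname{Im}\zeta|<y_0\le s$, with $\|\gamma-\gamma(0)\|\le9r$. This holds for small $y_0$. On the rectangle,
$$\gamma''=(A+\mathcal E)\gamma',\qquad A=D_wV(\gamma(0),\theta),\qquad\|\mathcal E\|\le9Gr.$$
The matrix $A$ is real and symmetric, so $\operatorname{Re}\langle v,iAv\rangle=0$ for all $v$. Therefore
$$\big|\partial_y\|\gamma'(x+iy)\|^2\big|\le18Gr\,\|\gamma'(x+iy)\|^2,$$
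which gives $\|\gamma'(x+iy)\|\le2\|\gamma'(x)\|$.

Choose $x_0\in(-s,s)$ with $\|\gamma'(x_0)\|\le r/s$. Integrate $\gamma'$ from $0$ to $x_0$, then to $x_0+iy$, then to $x+iy$. This yields
$$\|\gamma(x+iy)-\gamma(0)\|\le2r+2r+4r=8r.$$
From every point of the rectangle, the holomorphic differential equation can be solved on a disc of radius $r/G$, moving by at most $r$. By uniqueness these solutions extend $\gamma$ to a taller rectangle with the bound $9r$. Repeating the argument reaches $y_0=s$. ∎

**Proposition A.4.** *There is $c_1=c_1(M,\rho,a)\in(0,1)$ with the following property. Let $n$ be large, $\sqrt\tau\le c_1\ln n$ and $P\ge1$, and assume the event of Lemma A.1. Put*
$$\Theta=\Big\{\theta\in[0,1]:\int_0^{\tau'}\|V(w(u,\theta),\theta)\|\,du\le P\Big\}.$$
*Then*
$$\int_\Theta\|\partial_\theta w(\tau',\theta)\|\,d\theta\le\exp\big(C\sqrt{P\tau}\ln^2\tau\big).$$

*Proof:* If $P>\tau$, use (A.1). Otherwise set
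$$D=\sqrt{\tau/P},\qquad r=\frac{\varrho}{200GD}.$$
Since $1\le D\le c_1\ln n$, a small enough $c_1$ ensures
$$4GD\,\nu\,e^{GD}\le r/20.\tag{A.3}$$
The *scales* are $D,D/2,\dots,s_*$, where $s_*$ is the first of these numbers that is at most $r/G$. There are at most $C\ln\tau$ scales.

Call $(I,u)$ a *chart* if $I\subset[0,1]$, $|I|\le\varrho/4$, the paths with $\theta\in\hat I$ remain in $\mathcal U(\varrho/2)$ up to time $u$, and
$$\|w(u,\theta)-w(u,c_I)\|\le r\quad\text{on }\hat I.$$
Then $w(u,\cdot)$ is holomorphic on $\hat I$, and Cauchy's estimate gives
$$\|\partial_\theta w(u,\theta)\|\le r/|I|\quad\text{for }|\theta-c_I|\le|I|.\tag{A.4}$$
It therefore suffices to cover $\Theta$ by $\exp(C\sqrt{P\tau}\ln^2\tau)$ charts at time $\tau'$. At time $0$, at most $C$ charts cover $[0,1]$.

*Step 1: choosing a scale.* For $\theta\in\Theta$, let $s(u,\theta)$ be the largest scale $s>s_*$ such that
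$$[u-s,u+s]\subset[0,\tau']\quad\text{and}\quad\int_{u-s}^{u+s}\|V(w(v,\theta),\theta)\|\,dv\le r.$$
If there is none, put $s(u,\theta)=s_*$.

Let $s=s(u,\theta)$, and let $\gamma$ be the exact flow with $\gamma(0)=w(u,\theta)$. Its length on $[-s,s]$ is at most $2r$. For $s=s_*$, this follows from $\|V\|\le G$. Otherwise, (A.2) and Grönwall's inequality in both time directions give $\|\gamma(\zeta)-w(u+\zeta,\theta)\|\le2\nu e^{GD}$, and (A.3) gives the claim.

Write the flow from a point $w$ as $w+\sum_{k\ge1}a_k(w,\theta)\zeta^k$. Lemma A.3 and Parseval's identity show that
$$\sum_{k\ge1}\|a_k(w(u,\theta),\theta)\|^2s^{2k}\le64r^2\quad\text{when }s=s(u,\theta).\tag{A.5}$$

*Step 2: advancing a chart.* The $a_k$ are holomorphic on $\mathcal U(\varrho/2)$. They satisfy $\|a_k\|\le(2G/\varrho)^k$ there, because the flow exists for $|\zeta|<\varrho/(2G)$ and moves by less than $1$. Let $k_0=\lceil C_2D\rceil$, with $C_2$ chosen below. For a chart $(I,u)$ and any scale $s$, define
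$$F(\theta)=\frac1{8r}\big(a_k(w(u,\theta),\theta)\,s^k\big)_{k=1}^{k_0}.$$
On $\hat I$ we have $\|F\|\le\exp(CD\ln\tau)$. Lemma A.2 produces at most $\tau^C$ intervals $J$. By (A.5), they cover all $\theta\in\Theta\cap I$ with $s(u,\theta)=s$.

We claim that each $(J,\min\{u+s/2,\tau'\})$ is a chart. For $\theta\in\hat J$, let
$$Q_\theta(\zeta)=w(u,\theta)+\sum_{k=1}^{k_0}a_k(w(u,\theta),\theta)\zeta^k.$$
For $|\zeta|\le3s/4$, the bound $\|F\|\le3$ gives
$$\|Q_\theta(\zeta)-w(u,\theta)\|\le28r,\qquad\|Q_\theta'(\zeta)\|\le384r/s\le768G.$$
In particular, $Q_\theta(\zeta)$ is within $\varrho/4$ of $\Omega$.

The residual $Q_\theta'-V(Q_\theta,\theta)$ is holomorphic on this disc, is bounded by $769G$, and vanishes to order $k_0$ at $0$. By the Schwarz lemma it is at most $769G(2/3)^{k_0}$ on $[0,s/2]$. For $0\le\zeta\le\min\{s/2,\tau'-u\}$, Grönwall's inequality, (A.2) and (A.3) now give
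$$\|w(u+\zeta,\theta)-Q_\theta(\zeta)\|\le e^{GD}\big(2\nu+769GD(2/3)^{k_0}\big)\le r/10,$$
provided $C_2$ is large enough. The estimate holds until the path first leaves $\mathcal U(\varrho/2)$, and so it shows that the path does not leave.

Finally, (A.4) and $\|F-F(c_J)\|\le1/10$ give
$$\|Q_\theta(\zeta)-Q_{c_J}(\zeta)\|\le\frac r{50}+\frac{8r}{10\sqrt3}\le\frac r2\quad\text{for }|\zeta|\le s/2.$$
Adding two errors of $r/10$ proves the claim. Counting all scales, every chart with $u<\tau'$ has at most $\tau^C$ children.

*Step 3: counting generations.* A parameter $\theta\in\Theta$ follows a branch of charts with times
$$u_{j+1}=\min\{u_j+s(u_j,\theta)/2,\ \tau'\}.$$
The scale $D$ is used at most $2\tau/D+1$ times.

Fix a scale $s<D$. The times at which it is used are at least $s/2$ apart, so at most $10$ of them are within $2s$ of an endpoint. At each of the others, the scale $2s$ was rejected because the integral of $\|V\|$ over $[u_j-2s,u_j+2s]$ exceeds $r$. No point lies in more than $9$ of these windows. Thus $s$ is used at most $10+9P/r$ times.

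The branch therefore reaches $\tau'$ within
$$C(\tau/D+PD\ln\tau)\le C\sqrt{P\tau}\ln\tau$$
generations. There are at most $\exp(C\sqrt{P\tau}\ln^2\tau)$ charts in these generations. ∎

**Proof of Theorem 4.1:** Take the constant in (2) large. We may then assume that $n$ is large and $\sqrt\tau\le c_1\ln n$, since otherwise the first term exceeds $1$.

Give every free example its own parameter $\theta_i$. Let $D_{i,t}=\partial w_t/\partial\theta_i$, evaluated when all parameters are $0$. Let $\mathcal G$ be the event $\{\Lambda\le2P\}$ for the training set $S(0)$.

The sum $\Lambda$ differs from the integral in Proposition A.4 by at most $G^2\tau n^{-a}\le1$. Apply that proposition, with $3P$, to the run stopped at step $t$. On the exceptional event of Lemma A.1, use (A.1). By shift invariance of the curves,
$$\mathbb E\Big[1_{\mathcal G}\Big\|\sum_{i\text{ free}}D_{i,t}\Big\|\Big]=\mathbb E\int_0^11\{\Lambda(S(\theta))\le2P\}\,\|\partial_\theta w_t(S(\theta))\|\,d\theta\le\mathcal N,$$
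where $\mathcal N=\exp(C\sqrt{P\tau}\ln^2\tau)$.

Reversing the $i$-th curve preserves the joint law, the set $S(0)$ and the event $\mathcal G$. It changes the sign of $D_{i,t}$ and leaves the other derivatives unchanged. We may therefore insert independent random signs in the sum. The Khinchin–Kahane inequality states that $\mathbb E\|\sum\pm v_i\|\ge(\frac12\sum\|v_i\|^2)^{1/2}$ (Latała and Oleszkiewicz, 1994). Together with Cauchy–Schwarz, it gives
$$\frac1n\sum_{i\text{ free}}\mathbb E\big[1_{\mathcal G}\|D_{i,t}\|\big]\le\sqrt{2/n}\;\mathcal N.\tag{A.6}$$

Now move only $\theta_i$ from $0$ to $1$. The endpoints are distributed as $(S,S^{(i)})$. Along this path $\Lambda$ is Lipschitz, and almost everywhere
$$|\partial_{\theta_i}\Lambda|\le G\sum_{t=t_0}^{T-1}\lambda_t\big(\|\partial_{\theta_i}w_t\|+1/n\big).$$
If $\Lambda$ starts at or below $P$ and later exceeds $2P$, it varies by at least $1$ while it is at most $2P$. Hence
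$$\min\{1,\|w_T(S)-w_T(S^{(i)})\|\}\le1\{\Lambda(S)>P\}+\int_0^11\{\Lambda\le2P\}\big(\|\partial_{\theta_i}w_T\|+|\partial_{\theta_i}\Lambda|\big)\,d\theta_i.$$
By shift invariance, $\mathbb E[1\{\Lambda\le2P\}\|\partial_{\theta_i}w_t\|]$ does not depend on $\theta_i$. At most $Bt_0$ indices are frozen. Using (A.6) and removing the conditioning, we obtain
$$\epsilon_T\le\frac{Bt_0}n+\Pr[\Lambda>P]+(1+G\tau)\sqrt{2/n}\;\mathcal N+\frac{G\tau}n.$$
Enlarging $C$ gives (2). ∎

**Proof of Theorem 4.2:** As before, we may assume that $n$ is large and $\tau\le\ln^2n$. Work at $\theta=0$ on the event of Lemma A.1. The path $\bar w(u)=w(0)+\int_0^uV(w(v))\,dv$ is within $\nu$ of $w(u)$. Therefore
$$\frac d{du}L_S(\bar w)=-\langle V(\bar w),V(w)\rangle\le-\|V(w)\|^2+G^2\nu.$$
It follows that $\int\|V(w)\|^2\le2M+G^2\nu\tau\le3M$. By Cauchy–Schwarz, $\Lambda\le\sqrt{3M\tau}+1\le3\sqrt{M\tau}$. Apply Theorem 4.1 with $P=3\sqrt{M\tau}$, and absorb $\exp(-n^{a/3})$ into the first term. ∎

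**Proof of Corollary 4.4:** We may assume that $2G/(\mu n)\le b$, since otherwise the bound exceeds $1$. On the given ball, a step on $S$ fixes $w^*$ and is $(1-\lambda_t\mu)$-Lipschitz. A step on $S^{(i)}$ differs from it by at most $2G\lambda_t/n$. Both steps therefore preserve the ball.

If the two runs are within $b/2$ at time $t_1$, both lie in the ball. Their distance then never exceeds the larger of its value at $t_1$ and $2G/(\mu n)$. Otherwise, bound the later truncated distance by $1$, which is at most $2/b$ times the truncated distance at $t_1$. Taking expectations completes the proof. ∎

## Appendix B. Proofs for normalized networks

**Proof of Theorem 5.1:** The loss is scale invariant, so $w_t/K$ follows SGD with rates $\lambda_t/K^2$ and has path length $\Lambda/K$. We may thus take $K=1$ and
$$\Omega=\{W:\|W_j\|\ge1\text{ for all }j\}.$$
The gradient with respect to $W_j$ is orthogonal to $W_j$, so SGD stays in $\Omega$.

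We verify Definition 3.4 for a small $\rho$. All implied constants are independent of the dimensions. By (1) and Cauchy's estimate, $\Gamma_k(\xi(\theta))$ is within $O(\rho)$ of a real input when $|\operatorname{Im}\theta|<\rho$.

Let a complex matrix $W$ be within $\rho$ of a real matrix $W^0$ with $\|W^0\|\ge1$. Then $\sum W_{ab}^2=\|W^0\|^2(1+O(\rho))$. So $W/(\sum W_{ab}^2)^{1/2}$ is holomorphic and lies within $O(\rho)$ of $W^0/\|W^0\|$.

For each $R'$, the function $\sigma$ is holomorphic and Lipschitz on a complex neighbourhood of $[-R',R']$. Applied coordinatewise, it has the same Lipschitz constant in Euclidean norm, and it fixes $0$. By induction over the layers, each complex layer output is within $O(\rho)$ of a real vector of norm $O(1)$.

For small $\rho$, all scores $s_k$ satisfy $|\operatorname{Im}s_k|\le1$. Then $\operatorname{Re}\sum_ke^{s_k}\ge\cos(1)\sum_ke^{\operatorname{Re}s_k}$, so the cross-entropy is holomorphic and bounded. This proves analyticity.

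On $\Omega$, normalizing a layer is the projection onto the unit ball, which is $1$-Lipschitz. Hence $\epsilon_T^\angle\le2H\epsilon_T$. Theorems 4.1 and 4.2 and Corollary 4.3 finish the proof. ∎

**Remark B.1.** Consider an unnormalized network with a power activation. Its output is a homogeneous polynomial in $w$, of some degree $k$. Train it with cross-entropy on $Y$ labels plus $\mu\|w\|^2/2$. Let $\Omega$ be a ball around $0$ that contains $w_0$, with radius $R_1$ such that $\mu R_1^2\ge k\ln Y+1$. The same induction proves analyticity on $\Omega$. Euler's identity and convexity of the cross-entropy give $\langle w,\nabla l\rangle\ge\mu\|w\|^2-k\ln Y$. Hence
$$\|w_{t+1}\|^2\le(1-2\lambda_t\mu)\|w_t\|^2+2\lambda_tk\ln Y+\lambda_t^2G^2,$$
and SGD stays in $\Omega$ if $\lambda_t\le\min\{1/(2\mu),2/G^2\}$.

## Appendix C. Proofs of the lower bounds

**Proof of Theorem 6.1:** The construction encodes the sample in a unit vector and takes its tensor square $O(\ln n)$ times. A slow clock schedules these operations. The last tensor identifies a subspace that nearly contains the sample. We analyze gradient flow and discretize at the end.

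*Step 1: encoding the sample.* Let $z$ be uniform on the unit sphere of $\mathbb R^d$, with $d=4n$. Put $m=d^2$ and $\hat\Sigma=\frac1n\sum_iz_iz_i^\top\in\mathbb R^m$. For $\varphi\in\mathbb R^m$, define a unit vector indexed by $\mathcal A=\{1,\dots,m\}\times\{\pm\}$:
$$E(\varphi)_{k,\pm}=m^{-1/2}\cos(\pi/4\mp\varphi_k/2).$$
Its entries are positive when $\|\varphi\|\le3/2$. Their squares $(1\pm\sin\varphi_k)/(2m)$ form a probability distribution on $\mathcal A$.

Let $N=\lceil\log_2(2^{17}n^5)\rceil$. For a word $\omega\in\mathcal A^{2^N}$, average the vectors $\pm m\,e_k$ over its letters $(k,\pm)$. Clip each coordinate to $[-\sin1,\sin1]$ and apply $\arcsin$. Call the result $M_\omega$. Let $\Pi_\omega$ maximize $\langle\Pi,M_\omega\rangle$ over orthogonal projections of rank $n$.

Suppose the letters are drawn independently from the distribution given by $E(\hat\Sigma)$. Their average is unbiased for $(\sin\hat\Sigma_k)_k$, and the clipped arcsine is $2$-Lipschitz. So
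$$\mathbb E\|M_\omega-\hat\Sigma\|^2\le4m^2/2^N\le1/(128n).$$
With probability at least $1/2$, the error is at most $1/(8\sqrt n)$. Since $\hat\Sigma$ has trace $1$ and rank at most $n$, this implies $\langle\Pi_\omega,\hat\Sigma\rangle\ge3/4$. Call a word *good* if this last inequality holds. For every sample, the good words carry at least half of the squared norm of $E(\hat\Sigma)^{\otimes2^N}$.

*Step 2: the loss.* Set
$$v=\tau^{-1/2},\quad\Delta=\sqrt{40\ln\tau/v},\quad\varepsilon=\tau^{-30},\quad\kappa=e^{-\tau/32},\quad t_j=\tau/2-(N-j)\Delta,$$
and let $g(c)=\exp(-e^{-(c-vt_{-2})})$. The parameter is $w=(c,\varphi,u_0,\dots,u_N,y)$. Here $c$ is a scalar, $u_j$ is indexed by $\mathcal A^{2^j}$, and $y$ is indexed by $\mathcal A^{2^N}$. For a number $s\in[0,\varepsilon^2]$ chosen below, let
$$\begin{aligned}l(w,z)={}&-vc+\tfrac12\|\varphi-zz^\top\|^2+\tfrac12\sum_{j=0}^N\tanh(c-vt_j)\|u_j\|^2-\sum_{j=1}^N\langle u_j,u_{j-1}\otimes u_{j-1}\rangle\\&-g(c)\big(s\langle u_0,E(\varphi)\rangle+\kappa\langle y,u_N\rangle\big)+\tfrac12\sum_\omega\big(\tfrac12-z^\top\Pi_\omega z\big)y_\omega^2+\tfrac14\|y\|^4.\end{aligned}$$
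Let $\Omega=\{|c|\le2\sqrt\tau,\ \|\varphi\|,\|u\|,\|y\|\le2\}$, where $u=(u_0,\dots,u_N)$.

Extend inner products bilinearly and use the curve (1). The functions $\tanh$ and $g$ are bounded for $|\operatorname{Im}c|\le1$. The vector $E(\varphi)$ is bounded for $\|\operatorname{Im}\varphi\|\le1$. The cubic sum is at most $\|u\|^3$, and $|z^\top\Pi_\omega z|\le\|z\|^2$. So the problem is $(M,1)$-analytic with $M$ absolute, and $G$ is absolute too.

Put $\delta=1/(200G)$. We have $\limsup_n(N+2)\Delta/\tau=O(A^{-3/4})$. Fix $A$ so that $(N+2)\Delta\le\delta\tau$ for large $n$.

*Step 3: tuning the chain.* Consider the following scalar system, started at $0$. It does not involve the data.
$$\dot c=v-\tfrac12\sum_j\operatorname{sech}^2(c-vt_j)\,r_j^2+sg'(c)r_0,$$
$$\dot r_j=\big(2r_{j+1}-\tanh(c-vt_j)\big)r_j+f_j.$$
Here $f_0=sg(c)$, $f_j=r_{j-1}^2$ for $j\ge1$, and $r_{N+1}=0$. All the $r_j$ are nonnegative.

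Suppose that all $r_j\le\varepsilon$ on $[0,t_N]$. Then $f_j\le\varepsilon^2$ and $|c-vt|\le\tau^2\varepsilon^2$. The coefficient of $r_j$ is therefore $\tanh(v(t_j-t))+O(\varepsilon)$. Since $v\Delta^2=40\ln\tau$, while $v^3\Delta^4$, $v\Delta$ and $\varepsilon\tau$ tend to $0$, integration gives three facts.

(a) Before $t_j$, the value of $r_j$ can decrease by at most a factor $1-o(1)$.

(b) For $t\ge t_{j-1}$, we have $r_j(t)\le2\tau^{20}\big(r_j(t_{j-1})+\varepsilon^2\tau\big)$.

(c) If $f_j\ge f$ on $[t_{j-2},t_{j-2}+1]$, then $r_j(t_j)\ge f\tau^{80}/2$.

For $s=0$, all the $r_j$ vanish. For $s=\varepsilon^2$, fact (c) with $j=0$ contradicts the assumed bound. Let $s$ be the smallest value for which $\max_jr_j<\varepsilon$ fails somewhere on $[0,t_N]$. By continuous dependence, the solution exists on this interval and its maximum is exactly $\varepsilon$.

Suppose that $r_j$ attains this maximum for some $j<N$. By (a) or (b), $r_j(t_{j-1})\ge\tau^{-50}/3$. By (a), $f_{j+1}\ge\tau^{-100}/16$ on $[t_{j-1},t_{j-1}+1]$. Then (c) gives $r_{j+1}(t_{j+1})\ge\tau^{-20}/32>\varepsilon$, a contradiction.

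So $r_N$ attains the maximum, and (a) gives $r_N(t_N)\ge\varepsilon/2$. On $[t_N-1,t_N]$ its coefficient is $o(1)$ and its forcing is at most $\varepsilon^2$. Hence
$$r_N\ge\varepsilon/4\quad\text{on }[t_N-1,t_N].\tag{C.1}$$

*Step 4: the actual flow.* Fix any sample, and let $w(t)$ be the gradient flow of $L_S$ from $0$. Compare it with
$$\hat w(t)=\Big(c(t),\ (1-e^{-t})\hat\Sigma,\ \big(r_j(t)E(\hat\Sigma)^{\otimes2^j}\big)_j,\ 0\Big).$$
Since $\|E(\varphi)\|=1$, we have $DE(\varphi)^\top E(\varphi)=0$. Substituting $\hat w$ into the gradient then gives
$$\|\hat w'+\nabla L_S(\hat w)\|\le C\,(g+g')(c(t))\,(e^{-t}+\kappa).$$
For $t\le t_N-2\delta\tau$ we have $c(t)-vt_{-2}\le1-\delta\sqrt\tau$, so the right side is at most $e^{-\tau^2}$. At later times it is at most $C\kappa$. Grönwall's inequality gives
$$\|w-\hat w\|\le\tau e^{G\tau-\tau^2}+C\tau\kappa e^{2G\delta\tau}\le e^{-\tau/60}\quad\text{on }[0,t_N].\tag{C.2}$$

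On $[t_N,\tau]$, suppose that $\|u_j\|\le3\varepsilon$ for all $j$, $\|\varphi\|\le3/2$ and $\|y\|\le1$. Then $|c-vt|\le\varepsilon$, and
$$\tfrac d{dt}\|u_j\|\le C\varepsilon^2,\qquad\tfrac d{dt}\|\varphi\|\le1-\|\varphi\|+C\varepsilon^3,\qquad\tfrac d{dt}\|y\|\le(\tfrac12-\|y\|^2)\|y\|+\kappa.$$
None of the assumed bounds can be reached, so they hold until time $\tau$. The flow thus stays a fixed distance inside $\Omega$.

All coordinates of $u$ and $y$ remain nonnegative. Indeed, when one of them vanishes and the others are nonnegative, its derivative is nonnegative.

*Step 5: overfitting.* Define
$$\Phi(y)=\tfrac12\sum_\omega\big(\tfrac12-\langle\Pi_\omega,\hat\Sigma\rangle\big)y_\omega^2+\tfrac14\|y\|^4,$$
so that $\dot y=-\nabla\Phi(y)+\kappa g(c)u_N$. Let $e$ be $E(\hat\Sigma)^{\otimes2^N}$ restricted to the good words. While $\|y\|^2\le1/8$, nonnegativity gives
$$\tfrac d{dt}\langle e,y\rangle\ge\tfrac18\langle e,y\rangle+\kappa g(c)\langle e,u_N\rangle.$$
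By (C.1) and (C.2), the last term is at least $\kappa\varepsilon/27$ on $[t_N-1,t_N]$. If $\|y\|^2$ never reached $1/8$, we would get $\langle e,y(\tau)\rangle\ge\kappa\varepsilon e^{\tau/16}/27>1$. This is impossible.

At the first time with $\|y\|^2=1/8$, we have $\langle y,\dot y\rangle\ge0$. Since $\langle y,\nabla\Phi\rangle=2\Phi+\|y\|^4/2$, this gives $\Phi\le-1/256+\kappa$. At all times,
$$\tfrac d{dt}\Phi\le-\|\nabla\Phi\|^2+\kappa\|\nabla\Phi\|\le\kappa^2.$$
Thus $\Phi(y(\tau))\le-1/256+o(1)$.

The population version of $\Phi$ is nonnegative, because $\mathbb E\,z^\top\Pi_\omega z=n/d=1/4$. At time $\tau$, therefore,
$$L_{\mathcal D}(w)-L_S(w)\ge\langle\varphi,\hat\Sigma-I/d\rangle+1/256-o(1).$$
The first term has expected absolute value at most $2/\sqrt n$.

As $\lambda\to0$, gradient descent converges to the flow uniformly over $[0,\tau]$ and over all samples. This proves the bound on the gap. The bound on $\epsilon_T$ follows from Lemma 3.2. ∎

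**Proof of Proposition 6.2:** Let $z$ be the first coordinate of a uniform point on the unit circle, and let $l(w,z)=\frac14\cos2w-z\sin w$. With $\bar z$ the sample mean, the update is
$$w\mapsto w+\lambda_t\cos w\,(\sin w+\bar z).$$
Suppose that $\bar z\ge1/(4n)$. The update is increasing and fixes $\pi/2$, so the iterates increase within $[0,\pi/2]$. While $w\le\pi/4$, each step multiplies $w+\bar z$ by at least $1+\lambda_t/2\ge e^{\lambda_t/3}$. Hence $w_T\ge\pi/4$. By symmetry, $w_T\le-\pi/4$ if $\bar z\le-1/(4n)$.

The sum of the examples other than $z_i$ is distributed as $X-X'+Z$. Here $X$ and $X'$ are independent sums of $\lfloor(n-1)/2\rfloor$ examples, and $Z$ is zero or one further example. By Chebyshev's inequality, $|X|\le\sqrt n$ with probability at least $1/2$. Cut this range into intervals of length $1/8$. Cauchy–Schwarz then gives $\Pr[|X-X'|\le1/8]\ge c/\sqrt n$.

So the sum has absolute value at most $1/4$ with probability at least $c'/\sqrt n$. Independently, with probability $1/9$, we have $z_i\ge1/2$ and $z_i'\le-1/2$. When both events occur, the two outputs differ by at least $\pi/2$. ∎
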